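# A Pseudoconvexity Dichotomy for the Augmented Lagrangian Method Using the Exponential Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract** The safeguarded exponential Augmented Lagrangian method of Echebest, Sánchez and Schuverdt is considered. For a pseudoconvex objective function and convex constraints with a Slater point, every bounded run is proved to converge, provided that the solution is unique and satisfies linear independence and strict complementarity. Pseudoconvexity is then shown to be necessary among twice continuously differentiable functions of at least two variables whose gradients grow at most exponentially and whose degenerate critical points are local minimizers. For each such function that is not pseudoconvex, and each choice of the algorithmic parameters, a polytope is constructed on which there is exactly one KKT point, which is nondegenerate, but all limit points of the method are infeasible. This happens for every subproblem solver, for all sufficiently small tolerances and for all initial multipliers in a prescribed compact interval of positive numbers. Three illustrative examples are given.

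**Keywords** Nonlinear programming · Augmented Lagrangian methods · Exponential penalty function · Infeasible limit points · Pseudoconvexity

**Mathematics Subject Classification** 65K05 · 90C30 · 90C26

## 1 Introduction

Augmented Lagrangian methods replace a constrained problem by a sequence of unconstrained ones, linked by updates of the multipliers and of a penalty parameter. For the quadratic penalty function of Powell, Hestenes and Rockafellar [1–3] with safeguarded multipliers, the global theory has two parts [4]. Every limit point is stationary for the sum of the squared constraint violations, and every feasible limit point that satisfies a weak constraint qualification is a Karush–Kuhn–Tucker (KKT) point. In particular, if the constraints are affine and there is only one KKT point, every bounded run converges to it, whatever the objective function is.

The exponential penalty function gives smoother subproblems [5]. For convex problems, Tseng and Bertsekas [6] proved the optimality of the limit points of weighted averages of the iterates; see [7] for recent ergodic results. For nonconvex problems, general classes of nonquadratic methods are studied in [8, 9] and, in the context of global optimization, in [10, 11].

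Echebest, Sánchez and Schuverdt [12] analysed a safeguarded exponential method without assuming convexity. They proved that feasible limit points satisfying the constant positive generator condition are KKT points. They also proved that the penalty parameters are bounded when the iterates converge to a nondegenerate solution and the safeguards and tolerances are suitable. Both theorems presuppose that a feasible point is approached. In the present work we ask for which objective functions this can be guaranteed.

We consider the most favourable test problems, which we call *regular*: the feasible set is a polytope with a Slater point, there is exactly one KKT point, and linear independence and strict complementarity hold at it. If the objective function is pseudoconvex, every bounded run converges on every regular problem (Theorem 2.1). Suppose instead that the objective function is $C^2$, that its gradient grows at most exponentially, and that it has negative curvature in a direction tangent to a level set at a single noncritical point. Then, for any given parameters, there is a regular problem on which *every* run with small tolerances stays away from the feasible set (Theorem 3.1). The weighted averages stay away from the solution as well, although the infeasibility measure of the algorithm tends to zero. These two cases are exhaustive among $C^2$ functions of at least two variables with this growth whose degenerate critical points are local minimizers (Corollary 3.1).

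Failure examples are known for interior point methods [13], for the quadratic method without safeguards [14] and for the quadratic method with bounded penalty parameters [15]. Each of them concerns a specially chosen problem. Here the objective function is prescribed, the multipliers are safeguarded, the penalty parameters tend to infinity, and no choice of subproblem solutions avoids the failure. We are not aware of an earlier necessary condition of this kind on the objective function. We use a known fact: the logarithms of the multipliers accumulate the past constraint values. It underlies the averaging in [6] and the relation between proximal methods and central paths in [16].

The paper is organized in the following way. Section 2 states the algorithm and proves convergence under pseudoconvexity. Section 3 contains the construction and the dichotomy. Examples are given in Sect. 4, open questions in Sect. 5 and conclusions in Sect. 6.

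## 2 The Exponential Augmented Lagrangian Method and Convergence under Pseudoconvexity

We first fix the notation. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. We consider the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable. Its feasible set is $\Omega$ and its optimal value is $f^*$. A *Slater point* is a point at which every $g_j$ is negative. LICQ stands for linear independence of the gradients of the active constraints.

The function $f$ is *pseudoconvex* iff $\nabla f(x)^T(z-x)\ge0$ implies $f(z)\ge f(x)$. Such a function has convex sublevel sets [17]. Consequently, $f(z)\le f(x)$ implies $\nabla f(x)^T(z-x)\le0$.

The Augmented Lagrangian function is

$$L(x,\mu,\rho)=f(x)+\sum_{j=1}^p\frac{\mu_j}{\rho}\left(e^{\rho g_j(x)}-1\right).$$

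We state the method of [12] with a common safeguard for all constraints. The initial multipliers are taken positive, since a zero multiplier would remove its constraint forever.

**Algorithm 2.1** The parameters are $0\le\tau<1$, $\gamma>1$, $\rho_1>0$, $\mu^{max}>0$, $\bar\mu^1\in(0,\mu^{max}]^p$, $\sigma^0\in\mathbb R^p$ and nonnegative tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$:

*Step 1.* Find, if possible, $x^k$ such that
$$\|\nabla L(x^k,\bar\mu^k,\rho_k)\|_\infty\le\varepsilon_k. \tag{2}$$

*Step 2.* For $j=1,\dots,p$, set
$$\mu_j^{k+1}=\bar\mu_j^ke^{\rho_kg_j(x^k)},\qquad \bar\mu_j^{k+1}=\min\{\mu_j^{k+1},\mu^{max}\},\qquad \sigma_j^k=\frac{\mu_j^{k+1}-\bar\mu_j^k}{\rho_k}. \tag{3}$$

*Step 3.* If $\|\sigma^k\|_\infty\le\tau\|\sigma^{k-1}\|_\infty$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

A *run* is any infinite sequence $\{x^k\}$ obtained in this way. Step 1 may return any point that satisfies (2), so a statement about all runs covers local solvers, global solvers and warm starts alike. The gradient in (2) equals $\nabla f(x^k)+\sum_j\mu_j^{k+1}\nabla g_j(x^k)$.

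With $R_0:=0$, we define

$$R_k:=\sum_{i=1}^k\rho_i,\qquad y^k:=\frac1{R_k}\sum_{i=1}^k\rho_ix^i,\qquad \beta_k:=\frac{R_{k-1}}{\rho_k}.$$

Then $x^1=y^1$ and, for $k\ge2$,

$$x^k=y^k+\beta_k(y^k-y^{k-1}),\qquad \beta_k\ge1/\gamma. \tag{4}$$

The following proposition holds for every objective function.

**Proposition 2.1** *Suppose that the functions $g_j$ are convex and have a Slater point, and let $\{x^k\}$ be a bounded run. Then $\{\mu^{k+1}\}$ is bounded, $\sigma^k\to0$, and every limit point of $\{y^k\}$ is feasible.*

*Proof* Let $x^\circ$ be a Slater point. By convexity and (2), the sums

$$\sum_j\mu_j^{k+1}\big(g_j(x^k)-g_j(x^\circ)\big)\le\sum_j\mu_j^{k+1}\nabla g_j(x^k)^T(x^k-x^\circ)$$

are bounded above. If $g_j(x^k)\le0$, then $\mu_j^{k+1}\le\mu^{max}$ and the $j$th term on the left is bounded. Otherwise, this term is at least $\mu_j^{k+1}|g_j(x^\circ)|$. Hence $\{\mu^{k+1}\}$ is bounded. If $\rho_k\to\infty$, this gives $\sigma^k\to0$. If $\{\rho_k\}$ is bounded, the test of Step 3 holds for all large $k$, and again $\sigma^k\to0$.

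By (3), $\rho_ig_j(x^i)=\ln(\bar\mu_j^{i+1}/\bar\mu_j^i)+\ln(\mu_j^{i+1}/\bar\mu_j^{i+1})$. The last term vanishes unless $\mu_j^{i+1}>\mu^{max}$, and then it is at most $(\mu_j^{i+1}-\mu^{max})/\mu^{max}\le\rho_i|\sigma_j^i|/\mu^{max}$. Summing and using convexity, we obtain

$$g_j(y^k)\le\frac1{R_k}\ln\frac{\mu^{max}}{\bar\mu_j^1}+\frac1{\mu^{max}R_k}\sum_{i=1}^k\rho_i|\sigma_j^i|.$$

The right-hand side tends to zero, because $R_k\to\infty$ and $\sigma^k\to0$. □

**Theorem 2.1** *Suppose that $f$ is pseudoconvex and that the functions $g_j$ are convex and have a Slater point. Let $\{x^k\}$ be a bounded run. Then $f(x^k)\to f^*$, and every limit point of $\{y^k\}$ solves (1).*

*Moreover, if (1) has a unique solution $x^*$, at which LICQ and strict complementarity hold with multiplier $\mu^*$, then $x^k\to x^*$ and $\mu^k\to\mu^*$.*

*Proof* For $S\subset\{1,\dots,p\}$, let $\Omega_S:=\{z:g_j(z)\le0,\ j\in S\}$ and let $f_S\le f^*$ be the infimum of $f$ on $\Omega_S$. From (3) and $1-1/a\le\ln a\le a-1$ we get

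$$\frac{\sigma_j^k}{\mu_j^{k+1}}\le g_j(x^k)\le\frac{\sigma_j^k}{\bar\mu_j^k}. \tag{5}$$

Let $(x,\mu,x')$ be a limit point of the bounded sequence $(x^k,\mu^{k+1},x^{k+1})$, and let $S:=\{j:\mu_j>0\}$. For $j\in S$, the first inequality of (5) at iteration $k$ gives $g_j(x)\ge0$. The second one at iteration $k+1$ gives $g_j(x')\le0$. Thus $x'\in\Omega_S$. Since $\nabla f(x)+\sum_{j\in S}\mu_j\nabla g_j(x)=0$, every $z\in\Omega_S$ satisfies

$$\nabla f(x)^T(z-x)\ge\sum_{j\in S}\mu_j\big(g_j(x)-g_j(z)\big)\ge\sum_{j\in S}\mu_jg_j(x)\ge0. \tag{6}$$

By pseudoconvexity,

$$f(x)\le f_S\le f(x'). \tag{7}$$

Suppose that $\{f(x^k)\}$ does not converge. Choose $c$ strictly between its lower and upper limits and different from the finitely many values $f_S$. Then $f(x^k)\ge c>f(x^{k+1})$ for infinitely many $k$. A limit point along these indices has $f(x)\ge c\ge f(x')$, and (7) gives $c=f_S$, a contradiction. Hence $f(x^k)$ converges to some $\bar f$, and $\bar f\le f^*$ by (7).

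The sublevel sets of $f$ are convex, and the weight in $y^k$ of any fixed number of initial iterates tends to zero. So every limit point $y$ of $\{y^k\}$ has $f(y)\le\bar f$. By Proposition 2.1, $y$ is feasible. Therefore $\bar f=f^*$ and $y$ solves (1).

For the second part, take again any limit point $(x,\mu,x')$. Now $f(x)=f_S=f(x')=f^*$, so $\nabla f(x)^T(x'-x)\le0$. By (6) with $z=x'$, we have $g_j(x)=0$ for $j\in S$. Thus both $x$ and $x^*$ minimize $f$ on $\Omega_S$.

By LICQ, $x^*$ then has a multiplier supported in $S$, and this multiplier must be $\mu^*$. By strict complementarity, $S$ contains all the constraints active at $x^*$. The points of the segment $[x^*,x]$ close to $x^*$ are therefore feasible, and $f\le f^*$ on this segment. Uniqueness of the solution gives $x=x^*$. Finally, $\mu$ is a KKT multiplier at $x^*$, so $\mu=\mu^*$. □

## 3 Infeasibility of the Limit Points without Pseudoconvexity

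**Definition 3.1** Problem (1) is *regular* iff $g$ is affine, $\Omega$ is bounded, there is a Slater point, there is exactly one KKT point, and LICQ and strict complementarity hold at this point.

The KKT point of a regular problem is its only local minimizer. In this section $f$ is given, and we construct $g$ under the following assumptions.

**Assumption 1** The function $f$ is twice continuously differentiable, and there is $C>0$ such that $\|\nabla f(x)\|\le Ce^{C\|x\|}$ for all $x$.

**Assumption 2** There are $x^*,d\in\mathbb R^n$ such that $\nabla f(x^*)\ne0$, $\nabla f(x^*)^Td=0$ and $d^T\nabla^2f(x^*)d<0$.

We fix $\tau,\gamma,\rho_1,\mu^{max}$ and a number $0<\underline\mu\le\mu^{max}$. The initial multipliers will range over $[\underline\mu,\mu^{max}]$.

The idea is as follows. If $g$ is affine and $\bar\mu^i=\mu^i$ for $2\le i\le k$, then

$$\mu_j^{k+1}=\bar\mu_j^1e^{R_kg_j(y^k)}. \tag{8}$$

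Thus the subproblem imposes the constraints on the average $y^k$, while it evaluates $f$ at the extrapolated point (4). We will force the averages to alternate between two vertices. The extrapolated points then lie outside the polytope.

The first lemma identifies the limits of approximate stationary points of exponential penalties.

**Lemma 3.1** *Let $G:\mathbb R^n\to\mathbb R^p$ be affine and let $h\in\mathbb R^p$. Suppose that $\{\eta:G(\eta)+h\le0\}$ is bounded and has a Slater point. Let the maps $V_l:\mathbb R^n\to\mathbb R^n$ converge to a continuous map $V$ uniformly on bounded sets, with $\|V_l(\eta)\|\le Ce^{C\|\eta\|}$ for all $l$ and $\eta$. Let $h^l\to h$ and $\Lambda_j^l\to\infty$ for each $j$. Suppose that*

$$\nu_j^l=\exp\big(\Lambda_j^l(G_j(\eta^l)+h_j^l)\big),\qquad V_l(\eta^l)+\sum_j\nu_j^l\nabla G_j\to0.$$

*Then $\{(\eta^l,\nu^l)\}$ is bounded, and each of its limit points satisfies*

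$$V(\eta)+\sum_j\nu_j\nabla G_j=0,\quad \nu\ge0,\quad G(\eta)+h\le0,\quad \nu^T(G(\eta)+h)=0. \tag{9}$$

*Proof* Put $u_j^l:=G_j(\eta^l)+h_j^l$ and let $\eta^\circ$ be the Slater point. There is $c_0>0$ such that, for large $l$, we have $\nabla G_j^T(\eta^l-\eta^\circ)\ge u_j^l+c_0$. Also $\nu_j^lu_j^l\ge-1$ as soon as $\Lambda_j^l\ge1$. Taking the inner product of the stationarity relation with $\eta^l-\eta^\circ$, we get, for large $l$,

$$c_0\sum_j\nu_j^l\le p+\big(Ce^{C\|\eta^l\|}+1\big)\|\eta^l-\eta^\circ\|. \tag{10}$$

Since the polyhedron is nonempty and bounded, there are $c_1,c_2>0$ with

$$\max_jG_j(\eta)\ge c_1\|\eta\|-c_2\quad\text{for all }\eta. \tag{11}$$

If $\|\eta^l\|\to\infty$ along a subsequence, then (11) and $\Lambda_j^l\to\infty$ contradict (10). So $\{\eta^l\}$ is bounded, and by (10) so is $\{\nu^l\}$. Along a convergent subsequence, $u_j^l$ cannot have a positive limit, because $\nu_j^l$ is bounded. If its limit is negative, then $\nu_j^l\to0$. This proves (9). □

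Next we define a model polytope in the variables $(t,s)\in\mathbb R\times\mathbb R^{n-1}$. Note that Assumption 2 implies $n\ge2$. Let

$$m:=\lfloor2\gamma\rfloor+2,\qquad \theta:=1-\frac1{2m},\qquad p:=2m+n+2,$$

so that $m\ge4$ and $m-1>2\gamma$. Define

$$\ell_i(t):=\frac{i+1}{m}\,t-\frac{i(i-1)}{2m^2}\quad(i=1,\dots,m),\qquad \phi(t):=\max_i\max\{\ell_i(t),\ell_i(-t)\}.$$

We have $\ell_{i+1}(t)-\ell_i(t)=(t-i/m)/m$. So, for $0<t\le1$, the maximum is attained exactly by the pieces $\ell_i(t)$ with $(i-1)/m\le t\le i/m$. At $t=0$ it is attained by $\ell_1(\pm t)$. Hence every $a$ in the subdifferential $\partial\phi(t)$ satisfies

$$|a-t|\le\frac2m\ \ (|t|\le1),\qquad a-t\ge\frac1m\ \ (0<t\le1),\qquad a-t\le-\frac1m\ \ (-1\le t<0). \tag{12}$$

Moreover, $0\le\phi(t)\le(m+3)/(2m)<1$ on $[-1,1]$.

Let $G_1,\dots,G_{p-1}$ be the affine functions

$$\ell_i(\pm t)-s_1\ \ (1\le i\le m),\qquad \pm t-1,\qquad -s_i\ \ (2\le i\le n-1),\qquad \sum_{i=1}^{n-1}s_i-2,$$

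numbered so that $G_1=\ell_m(t)-s_1$. They define a polytope $P:=\{G_1\le0,\dots,G_{p-1}\le0\}$, symmetric under $t\mapsto-t$. We add the function

$$G_p(t,s):=\frac{\theta-t}{8}-1,$$

which satisfies $G_p\le-3/4$ on $P$. Its only role is to push the first iterate to one side. For $h=(0,\dots,0,h_p)$ with $0\le h_p\le1$, the system $G+h\le0$ has a Slater point: take $\theta<t<1$, $s_1=3/2$ and the other $s_i$ small and positive. We write $v(t):=(t,\phi(t),0,\dots,0)$.

**Lemma 3.2** *Consider (9) with $V(t,s)=(-t-\beta(t-\zeta),1,\dots,1)$ and $h=(0,\dots,0,h_p)$.*

1. *If $\beta=0$ and $h_p=0$, the only solution has $\eta=0$. Exactly $n$ constraints are active there, their gradients are linearly independent, and their multipliers are $1/2,1/2,1,\dots,1$.*
2. *If $\beta=0$ and $h_p=1$, every solution has $\eta=v(\theta)$ and $\|\nu\|_\infty\le3$.*
3. *Let $0\le h_p\le1/2$, $\beta\ge1/\gamma$, $|\zeta|\ge1-1/m$ and $\beta(1-|\zeta|)<1/m$. If $\zeta>0$, every solution has $\eta=v(-1)$ and $\nu_1=0$. If $\zeta<0$, every solution has $\eta=v(1)$ and $\nu_1=1$. In both cases $\|\nu\|_\infty\le\max\{1,\beta(1+|\zeta|)\}$.*

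*Proof* Let $\eta=(t,s)$ and $\nu$ solve (9). The equations for the variables $s_i$ force $s_1=\phi(t)$ and $s_i=0$ for $i\ge2$. So $\eta=v(t)$ and the constraint $\sum s_i\le2$ is inactive. Consequently, the multipliers of the constraints $\ell_i(\pm t)\le s_1$ add up to 1, and those of $s_i\ge0$ equal 1. Let $\nu_\pm$ be the multipliers of $\pm t\le1$. The equation for $t$ reads

$$a-t+\beta(\zeta-t)=\nu_--\nu_++\nu_p/8,\qquad\text{for some }a\in\partial\phi(t). \tag{13}$$

1. Here $\nu_p=0$. If $t>0$, the left-hand side of (13) is positive by (12), while $\nu_-=0$; this is impossible. The case $t<0$ is symmetric. At $\eta=0$ the active constraints are $\pm2t/m\le s_1$ and $s_i\ge0$ for $i\ge2$, and the stated multipliers solve the system.

2. Here $G_p+h_p\le0$ means $t\ge\theta$. The left-hand side of (13) is positive and $\nu_-=0$, so $\nu_p>0$ and $t=\theta$. Then $\nu_+=0$, $a=(m+1)/m$ and $\nu_p=12/m\le3$.

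3. Here $G_p+h_p\le-1/4$ on $P$, so $\nu_p=0$. By symmetry, assume $\zeta>0$. For $t>0$, the left-hand side of (13) is at least $1/m-\beta(1-\zeta)>0$. For $t\le0$, it is at least $-2/m+(m-1)/(m\gamma)>0$. Hence $\nu_->0$ and $t=-1$. The only active piece of $\phi$ is then $\ell_m(-t)$, with multiplier 1, and $\nu_-=\beta(1+\zeta)-1/m$. □

We now place a copy of $P$ at $x^*$. Scale $d$ so that $d^T\nabla^2f(x^*)d=-1$. Complete $d$ to a basis $d,b_2,\dots,b_{n-1}$ of $\nabla f(x^*)^\perp$, choose $e_1$ with $\nabla f(x^*)^Te_1=1$, and put $e_i:=e_1+b_i$ for $i\ge2$. Then $d,e_1,\dots,e_{n-1}$ is a basis of $\mathbb R^n$ and $\nabla f(x^*)^Te_i=1$ for all $i$.

For a large parameter $\lambda\ge1$, let $\delta:=e^{-\lambda/2}$ and

$$T(t,s):=\delta t\,d+\delta^2\sum_is_ie_i,\qquad F_\lambda(\xi):=\delta^{-2}\big(f(x^*+T\xi)-f(x^*)\big).$$

With $\lambda_j:=\lambda^2$ for $j<p$ and $\lambda_p:=\lambda$, the constraints of (1) are defined by

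$$g_j(x^*+T\xi):=\frac{\lambda_j}{\rho_1}G_j(\xi),\qquad j=1,\dots,p. \tag{14}$$

Thus $\Omega=x^*+TP$.

**Lemma 3.3** *Suppose that Assumptions 1 and 2 hold.*

1. *As $\lambda\to\infty$, $\nabla F_\lambda(t,s)\to(-t,1,\dots,1)$ uniformly on bounded sets. Also $\|\nabla F_\lambda(\xi)\|\le C_1e^{C_1\|\xi\|}$, with $C_1$ independent of $\lambda$.*
2. *For large $\lambda$, problem (1) with the constraints (14) is regular. Its solution is $x^*$, with $n$ active constraints and $\|\mu^*\|_\infty<\mu^{max}$.*
3. *For large $\lambda$, the function $L(\cdot,\mu,\rho)$ has a global minimizer for all $\mu>0$ and $\rho\ge\rho_1$.*

*Proof* 1. The partial derivatives are

$$\partial_tF_\lambda(\xi)=\delta^{-1}\big(\nabla f(x^*+T\xi)-\nabla f(x^*)\big)^Td,\qquad \partial_{s_i}F_\lambda(\xi)=\nabla f(x^*+T\xi)^Te_i.$$

Since $\delta^{-1}T\xi\to td$ uniformly on bounded sets, the convergence follows. There is $C'$ such that $\|\nabla f(x^*+z)-\nabla f(x^*)\|\le C'\|z\|e^{C'\|z\|}$ for all $z$: use the Hessian for $\|z\|\le1$ and the growth condition for $\|z\|\ge1$. As $\|T\|=O(\delta)$, this gives the bound.

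2. Boundedness and the Slater condition are inherited from $P$. We have $\nabla F_\lambda(0)=(0,1,\dots,1)$. By item 1 of Lemma 3.2, $x^*$ is a KKT point with $n$ active constraints, LICQ and strict complementarity, and $\|\mu^*\|_\infty\le\rho_1e^{-\lambda}/\lambda^2$.

Let $\xi_\lambda$ be any KKT point of $F_\lambda$ on $P$. The inequalities $\nabla F_\lambda(\xi_\lambda)^T(\xi-\xi_\lambda)\ge0$, $\xi\in P$, pass to the limit, so $\xi_\lambda\to0$ by the same item. For large $\lambda$, only the $n$ constraints active at 0 can be active at $\xi_\lambda$. Their gradients form a basis, so their multipliers tend to $1/2,1/2,1,\dots,1$. Hence all of them are active, and $\xi_\lambda=0$.

3. By item 1, $|F_\lambda(\xi)|\le C_1\|\xi\|e^{C_1\|\xi\|}$. By (11), for large $\|\xi\|$, some $e^{\rho g_j(x^*+T\xi)}$ is at least $e^{\lambda(c_1\|\xi\|-c_2)}$. So $L(\cdot,\mu,\rho)$ is coercive if $\lambda c_1>C_1$. □

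For the problem (14), write

$$x^k=x^*+T\xi^k,\qquad y^k=x^*+T\eta^k,\qquad \nu_j^k:=\frac{e^\lambda\lambda_j}{\rho_1}\mu_j^{k+1}.$$

The points that the averages will follow are $w^1:=v(\theta)$ and $w^k:=v((-1)^{k-1})$ for $k\ge2$. The essential feature of the next result is that $\lambda_0$ depends neither on $k$ nor on the run.

**Proposition 3.1** *Suppose that Assumptions 1 and 2 hold. Let $B\ge1$ and $\alpha:=1/(4mB)$. There is $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and $\bar\mu^1\in[\underline\mu,\mu^{max}]^p$. Let $x^1,\dots,x^k$ be generated by Algorithm 2.1, with $\varepsilon_k\le e^{-\lambda}$, $\beta_k\le B$ and $\bar\mu^i=\mu^i$ for $2\le i\le k$. If $k\ge2$, assume also that $\|\eta^{k-1}-w^{k-1}\|\le\alpha$. Then*

$$\|\eta^k-w^k\|\le\alpha,\qquad\|\nu^k\|_\infty\le4B. \tag{15}$$

*If $k\ge2$, then in addition*

$$\lambda\nu_p^k\le1,\qquad \nu_1^k\le\tfrac14\ \text{ for even }k,\qquad \nu_1^k\ge\tfrac34\ \text{ for odd }k. \tag{16}$$

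*Proof* By (8) and (14), $\nu_j^k=\exp\big(\Lambda_j(G_j(\eta^k)+\tilde h_j)\big)$, where

$$\Lambda_j:=\frac{\lambda_jR_k}{\rho_1}\ge\lambda,\qquad \tilde h_j:=\frac{\lambda+\ln(\lambda_j\bar\mu_j^1/\rho_1)}{\Lambda_j}.$$

As $\lambda\to\infty$, we have $\tilde h_j\to0$ for $j<p$ and $\tilde h_p-\rho_1/R_k\to0$, uniformly in $R_k\ge\rho_1$ and in $\bar\mu^1$. Multiplying the gradient in (2) by $\delta^{-2}T^T$ and using (4) and $\varepsilon_k\le\delta^2$, we obtain

$$\Big\|\nabla F_\lambda\big(\eta^k+\beta_k(\eta^k-\eta^{k-1})\big)+\sum_j\nu_j^k\nabla G_j\Big\|\le\sqrt n\,\|T\|=O(\delta). \tag{17}$$

For $k=1$ we have $\beta_1=0$, and we put $\eta^0:=0$.

Suppose that the proposition is false. Then there is a sequence of counterexamples with $\lambda\to\infty$, in which $k$ may vary. After passing to a subsequence, either $k=1$ throughout, or $k=2$ throughout, or $k\ge3$ has constant parity. We may also assume that $\beta_k\to\beta$, that $\rho_1/R_k\to h_p$, and that $\eta^{k-1}$ converges to a point with first coordinate $\zeta$.

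By (17) and item 1 of Lemma 3.3, Lemma 3.1 applies to the maps $\eta\mapsto\nabla F_\lambda(\eta+\beta_k(\eta-\eta^{k-1}))$. Along a further subsequence, $(\eta^k,\nu^k)$ therefore converges to a solution $(\eta,\nu)$ of the system in Lemma 3.2.

If $k=1$, then $\beta=0$ and $h_p=1$. So $\eta=w^1$ and $\|\nu\|_\infty\le3$.

If $k\ge2$, then $h_p\le1/2$ and $\beta\ge1/\gamma$. For $k=2$ we have $\beta\le1$ and $\zeta\ge\theta-\alpha>1-1/m$. For $k\ge3$ we have $1-|\zeta|\le\alpha$, so $\beta(1-|\zeta|)\le1/(4m)$. In both cases item 3 of Lemma 3.2 applies. It gives $\eta=w^k$ and $\|\nu\|_\infty\le B(2+\alpha)\le3B$, with $\nu_1=0$ for even $k$ and $\nu_1=1$ for odd $k$. Finally, $G_p(\eta)+h_p\le-1/4$, so eventually $\nu_p^k\le e^{-\lambda/8}$.

In every case the conclusions hold far enough along the subsequence, which is a contradiction. □

We can now state the main result.

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold, and fix $0\le\tau<1$, $\gamma>1$, $\rho_1>0$ and $0<\underline\mu\le\mu^{max}$. Then there are $p\le n+4\gamma+6$ affine constraints and a number $\bar\varepsilon>0$ with the following properties.*

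1. *Problem (1) is regular. Its solution is $x^*$, with $n$ active constraints and $\|\mu^*\|_\infty<\mu^{max}$. Every subproblem has a global minimizer, so Step 1 can always be carried out.*
2. *For all $\bar\mu^1\in[\underline\mu,\mu^{max}]^p$, all $\sigma^0$ and all tolerances $0\le\varepsilon_k\le\bar\varepsilon$, every run is bounded and satisfies, for all $k\ge2$,*
$$\max_jg_j(x^k)\ge1,\qquad \operatorname{dist}(x^k,\Omega)\ge\frac{\operatorname{diam}\Omega}{3\gamma},\qquad \|y^k-x^*\|\ge\frac{\operatorname{diam}\Omega}{3}.$$
3. *In each of these runs the safeguard never acts, $\rho_k\to\infty$, and $\sigma^k\to0$ R-linearly.*

*Proof* Since $\tau<1$, we can choose an integer $N\ge1$ such that

$$B:=\frac{(N+3)\gamma}{\gamma-1}\quad\text{satisfies}\quad 8B\tau^N<1. \tag{18}$$

Take the constraints (14) and $\bar\varepsilon:=e^{-\lambda}$. Here $\lambda$ is large enough for Lemma 3.3 and Proposition 3.1, and such that $4B\rho_1e^{-\lambda}<\mu^{max}$. Item 1 follows from Lemma 3.3.

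We prove by induction on $k$ that $\beta_k\le B$, that (15) holds, that (16) holds if $k\ge2$, and that $\bar\mu^{k+1}=\mu^{k+1}$. Assume these statements for all indices smaller than $k$, and put $c:=\rho_1e^{-\lambda}/\lambda^2$. For $3\le i<k$ we have

$$\rho_i\sigma_j^i=c\,(\nu_j^i-\nu_j^{i-1})\quad(j<p),\qquad \rho_i\sigma_p^i=c\,\lambda(\nu_p^i-\nu_p^{i-1}).$$

Therefore, by (15) and (16), using $j=1$ for the lower bound,

$$\frac c2\le\rho_i\|\sigma^i\|_\infty\le4Bc. \tag{19}$$

Suppose that $\rho_i=\dots=\rho_{i+N+1}$ for some $i\ge3$ with $i+N+1\le k$. Then the test of Step 3 held at iterations $i+1,\dots,i+N$, so $\|\sigma^{i+N}\|_\infty\le\tau^N\|\sigma^i\|_\infty$. By (19), $1\le8B\tau^N$, which contradicts (18).

Thus no value occurs more than $N+3$ times among $\rho_1,\dots,\rho_k$, and

$$\beta_k\le\frac{R_k}{\rho_k}\le(N+3)\sum_{l\ge0}\gamma^{-l}=B.$$

Proposition 3.1 now gives (15) and, if $k\ge2$, (16). In particular $\mu_j^{k+1}\le4B\rho_1e^{-\lambda}<\mu^{max}$, which completes the induction.

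It follows that $\rho_k\ge\rho_1\gamma^{k/(N+3)-1}$. Together with (19), this proves item 3.

By (4) and (15), the points $\eta^k$ and $\xi^k$ lie in a bounded set that does not depend on $\lambda$ or on the run. Let $t_k$ be the first coordinate of $\eta^k$, and let $k\ge2$. The numbers $t_k$ and $t_{k-1}$ have opposite signs and absolute values at least $3/4$. Moreover, $|t_k|\ge1-\alpha\ge1-1/(2\gamma)$. So the first coordinate of $\xi^k$ has absolute value

$$|t_k|+\beta_k\big(|t_k|+|t_{k-1}|\big)\ge1-\frac1{2\gamma}+\frac3{2\gamma}=1+\frac1\gamma.$$

Hence $\max_jg_j(x^k)\ge\lambda^2/(\gamma\rho_1)$. On bounded sets, $\|T(t,s)\|=\delta|t|\|d\|+O(\delta^2)$. Consequently,

$$\operatorname{diam}\Omega=2\delta\|d\|+O(\delta^2),\quad \operatorname{dist}(x^k,\Omega)\ge\frac{\delta\|d\|}{\gamma}-O(\delta^2),\quad \|y^k-x^*\|\ge\frac34\delta\|d\|-O(\delta^2),$$

uniformly in $k$ and in the run. Item 2 follows if $\lambda$ is large enough. □

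To combine the two theorems, we use the criterion of Crouzeix and Ferland [18] (see also [19, Chap. 3]). A $C^2$ function on $\mathbb R^n$ is pseudoconvex if every critical point is a local minimizer and $\nabla f(x)^Td=0$ always implies $d^T\nabla^2f(x)d\ge0$. A critical point is called *degenerate* iff the Hessian at it is singular.

**Corollary 3.1** *Let $n\ge2$. Suppose that $f$ satisfies Assumption 1 and that its degenerate critical points, if any, are local minimizers. Then exactly one of the following holds.*

1. *The function $f$ is pseudoconvex. On every regular problem with objective function $f$, every bounded run converges to the solution.*
2. *The function $f$ is not pseudoconvex. For every choice of $\tau,\gamma,\rho_1,\underline\mu,\mu^{max}$, there is a regular problem with objective function $f$ for which the conclusions of Theorem 3.1 hold.*

*Proof* If $f$ is pseudoconvex, apply Theorem 2.1. By Theorem 3.1, it remains to show that $f$ is pseudoconvex when Assumption 2 fails.

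Suppose that it fails and that some critical point $z$ is not a local minimizer. Then $\nabla^2f(z)$ is nonsingular and has a unit eigenvector $u$ with a negative eigenvalue. Let $u'\perp u$ be another unit eigenvector, with eigenvalue $\kappa\ne0$. For small $r>0$,

$$\nabla f(z+ru')=r\kappa u'+o(r)\ne0.$$

The projection $d_r$ of $u$ onto $\nabla f(z+ru')^\perp$ tends to $u$ as $r\to0$. Hence $d_r^T\nabla^2f(z+ru')d_r<0$ for small $r$, so Assumption 2 holds, a contradiction.

Thus every critical point is a local minimizer, and the Hessian is positive semidefinite there. At the other points, the second condition of the criterion holds because Assumption 2 fails. So $f$ is pseudoconvex. □

**Remark 3.1** Theorem 3.1 does not contradict [12], whose theorems concern feasible limits. At the solution of our problem the tangent subspace is $\{0\}$, so Assumptions 2–4 of [12] hold. The tolerance condition of [12, Theorem 3.1] holds with $\varepsilon_k=0$. Since $\rho_k\to\infty$, the hypothesis there that the iterates converge cannot be replaced by their boundedness and uniqueness of the KKT point. Note also that a stopping test based only on (2) and $\|\sigma^k\|_\infty$ would accept an infeasible point. On the same problem, every bounded run of the quadratic method of [4] converges to $x^*$.

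**Remark 3.2** The proof uses Step 3 only through two facts: $\rho_{k+1}\in\{\rho_k,\gamma\rho_k\}$, and $\rho_{k+1}=\rho_k$ implies $\|\sigma^k\|_\infty\le\tau\|\sigma^{k-1}\|_\infty$. So Theorem 3.1 remains true for every stricter test. It does not help to require, in addition, a decrease of the true constraint violation, or to multiply $\rho_k$ by $\gamma$ at every iteration.

**Remark 3.3** For convex constraints with a Slater point, each of two modifications makes the limit points of bounded runs feasible for every $f$.

The first is to impose $\rho_{k+1}/\rho_k\to\infty$. Then $\beta_k\to0$, and feasibility follows from (4) and the proof of Proposition 2.1.

The second is to project the multipliers onto $[\mu^{min},\mu^{max}]$ with $\mu^{min}>0$, as in [8]. The proof that $\sigma^k\to0$ is unchanged, and (5) gives $g_j(x^k)\le\|\sigma^k\|_\infty/\mu^{min}$.

Both modifications give up bounded penalty parameters. For the second, suppose that $x^k\to x^*$, that $g_j(x^*)<0$ for some $j$, and that $\{\rho_k\}$ is bounded. Then $|\sigma_j^k|=\bar\mu_j^k|1-e^{\rho_kg_j(x^k)}|/\rho_k$ stays away from zero for large $k$, which is impossible.

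## 4 Illustrative Examples

The polytope of Theorem 3.1 is small and its constraints have large coefficients, because the objective function and the initial multipliers are prescribed. The first example shows the same mechanism on an ordinary box, for particular initial multipliers.

**Example 4.1** For $x\in\mathbb R^2$, consider

$$\text{minimize } x_1x_2\qquad\text{s.t.}\qquad g(x)=(1-x_1,\ 1-x_2,\ x_1-19,\ x_2-19)\le0.$$

This problem is regular, with solution $(1,1)$. Take $\tau=1/2$, $\gamma=10$, $\mu^{max}\ge100$, $\sigma^0=0$ and $\bar\mu^1=(1,e^{-18\rho_1},e^{-18\rho_1},1)$. We claim that, if $\rho_1$ is large enough and $\sup_k\varepsilon_k$ is small enough, every run satisfies

$$x^{2k+1}\to(41,-21),\qquad x^{2k}\to(-3,23).$$

Include the point $y^0:=(1,19)$ in the averages with weight $R_0:=\rho_1$. Then $\beta_1=1$, (4) holds for $k\ge1$, and $\mu_j^{k+1}=e^{R_kg_j(y^k)}$ as long as the safeguard has not acted.

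Let $\|z-(1,19)\|\le1/10$ and $1/5\le\beta\le2$. Consider (9) on the box, with $V(y)=(x_2,x_1)$ and $x=y+\beta(y-z)$. Since $x_1\ge4/5>0$, every solution has $y_2=1$. Then $x_2<0$, so $y_1=19$ and $\nu=(0,x_1,-x_2,0)$.

Apply Lemma 3.1 by contradiction, as in Proposition 3.1. For large $\rho_1$ and small tolerances, the conditions $\|y^{k-1}-(1,19)\|\le1/10$ and $1/5\le\beta_k\le2$ imply

$$\|y^k-(19,1)\|\le\tfrac1{10},\qquad \|\mu^{k+1}-(0,\,19+18\beta_k,\,18\beta_k-1,\,0)\|_\infty\le\tfrac12.$$

The symmetric statement holds with the two variables exchanged. So, while the $\beta_k$ stay in $[1/5,2]$, the safeguard does not act, and $D_k:=\rho_k\|\sigma^k\|_\infty$ is within 1 of $19+18\max\{\beta_k,\beta_{k-1}\}$, where $\beta_0:=0$. In particular, $21\le D_k\le56$.

The first test fails, since $\sigma^0=0$. For $k\ge2$ there are two cases:

- If $\rho_k=10\rho_{k-1}$, the test holds, because $56/10<21/2$.
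- If $\rho_k=\rho_{k-1}$, then $\beta_k\ge1$, and the test fails, because $D_k\ge36>56/2$.

Hence $\beta_{k+1}=(\beta_k+1)/10$ for odd $k$, and $\beta_{k+1}=\beta_k+1$ for even $k$. By induction, $\beta_k\in[1,13/10]$ for odd $k$ and $\beta_k\in[1/5,3/10]$ for even $k$, so the argument applies at every iteration. The two subsequences tend to $11/9$ and $2/9$. Since $R_k\to\infty$ and $\varepsilon_k\to0$, Lemma 3.1 gives $y^{2k+1}\to(19,1)$ and $y^{2k}\to(1,19)$. The claim now follows from (4).

**Example 4.2** The Rosenbrock function $f(x)=100(x_2-x_1^2)^2+(1-x_1)^2$ is coercive, and its only critical point is its global minimizer. At $x^*=(1,2)$ we have $\nabla f(x^*)=(-400,200)$, and $d=(1,2)$ gives $d^T\nabla^2f(x^*)d=-398$. So Theorem 3.1 applies. For $\gamma=10$ and any given $\tau$, $\rho_1$ and $\mu^{max}\ge1$, there is a regular problem with 48 affine constraints on which every sufficiently accurate run from $\bar\mu^1=(1,\dots,1)$ has only infeasible limit points. Thus, in Theorem 2.1, pseudoconvexity cannot be weakened to the condition that all critical points be global minimizers.

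**Example 4.3** The function $f(x)=\ln(1+\|x\|^2)$ is not convex, since it has negative curvature in the radial direction when $\|x\|>1$. It is pseudoconvex, because $x^T(z-x)\ge0$ implies $\|z\|\ge\|x\|$. By Theorem 2.1, every bounded run converges on every regular problem with this objective function. So the tangency condition in Assumption 2 cannot be omitted.

## 5 Perspectives

The construction relies on the identity (8), which is specific to the exponential function. It would be interesting to know which classes of objective functions play the role of the pseudoconvex ones for the other penalty functions compared in [8].

The number of constraints in Theorem 3.1 grows linearly with $\gamma$, and we do not know whether this is necessary. Corollary 3.1 also leaves aside the functions that are not pseudoconvex but violate Assumption 2, such as $f(x)=x_1^3$.

Finally, both remedies in Remark 3.3 give up bounded penalty parameters. A lower safeguard that decreases only after verified progress towards a KKT point is a natural subject for further study.

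## 6 Conclusions

We have studied which objective functions guarantee that all bounded runs of the exponential Augmented Lagrangian method of [12] converge on all regular linearly constrained problems. Consider $C^2$ functions of at least two variables whose gradients grow at most exponentially and whose degenerate critical points are local minimizers. Among these, the guarantee holds exactly for the pseudoconvex ones. For every other function in this class and any given parameters, there is a regular problem on which all sufficiently accurate runs have only infeasible limit points. The feasibility theory of the quadratic method therefore does not extend to this algorithm, even for affine constraints.
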